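\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Tm}{T_{\rm mix}}
\newcommand{\vk}{\varkappa}

\title{\bf Nearly Quadratic Control Time on Graphs for\\ Bilinear Systems over $\SO(n)$ and $\SU(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph criteria tell whether a bilinear system over a compact Lie group is controllable, but not how long control takes. We study the time $T^*$ needed to reach every group element when the drift has norm at most one and unbounded controls act only at a port: a pendant edge or two adjacent edges for $\SO(n)$, and one node for $\SU(n)$. For large $n$, every such drift has $T^*\ge cn^2/\log^2n$. This bound is attained, up to a power of $\log n$, by the uniform path controlled at one end, and by a Gaussian drift with probability tending to one. In particular, the known quadratic lower bound for the end-controlled quantum hopping chain is sharp up to a factor $O(\log^7n)$. Over $\SU(n)$, every connected graph admits edge and node weights with the same control time as the chain. These results follow from an additive law: if a normalized Kalman Gramian at the port is bounded, then $T^*$ equals $n^2$ plus a second-moment mixing time, up to logarithmic factors. The main tool is a linear test that gives global controllability from a well-conditioned linearization.
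\end{abstract}

\section{Introduction}

A bilinear system over a compact connected Lie group is controllable exactly when it satisfies the Lie algebra rank condition \cite{JS}. All targets are then reached within a finite time $T^*$. The classical proof uses recurrence and compactness, and gives no useful estimate of this time.

For systems built on a network, the rank condition can often be read from a graph. This was done for driftless systems in \cite{ZL,CZL}. Wang, Li, Li, Petersen and Shi \cite{W1} allowed a drift and introduced a drift graph and a controlled graph. They proved that, when all components of the controlled graph have at least three nodes, controllability over $\SO(n)$ is equivalent to connectivity of the union of the two graphs; see also \cite{W2}. Drift links can therefore take the place of controlled links. In the extreme case, one controlled edge at the end of a drift path suffices; the propagation of brackets along such a path is described in \cite{Mul}. This raises the question of how much time it costs to leave almost all links to the drift.

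Minimal times are known for some highly symmetric systems \cite{KBG}, and estimates for other classes appear in \cite{AC,GR,CM}. Lloyd and Montangero \cite{LM} argued on information-theoretic grounds that the time must be at least the dimension of the target set divided by the bandwidth of the control. For a network with one input, this suggests the order $n^2$. The standard test case is the hopping chain with a control at one end, studied numerically in \cite{B10,Lee}. The closest earlier result is due to Burgarth, Borggaard and Zimbor\'as \cite{BBZ}, who proved $T^*\ge cn^2$ for this chain. Wiedmann and Burgarth \cite{WB} added lower bounds for individual targets. We know of no matching upper bound. The group has order $n^2$ parameters, and a signal needs time of order $n$ to cross the chain. A nearly quadratic bound thus requires about $n$ parameters to be set in each crossing.

In this paper we prove such upper bounds, for drifts of norm at most one and unbounded controls acting at a port (Definition \ref{def:port}). For large $n$ the central estimate is
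\[
c\Big(\frac{n^2}{\log^2n}+\Tm\Big)\le T^*\le C\vk^3\log^4(n\vk)\,\big(n^2+\Tm\big).
\]
Here $\vk$ is computed from a linear Gramian, and $\Tm$ is the time needed to randomize second moments. The two costs $n^2$ and $\Tm$ are added, not multiplied. We bound $\Tm$ by the spectral data of the drift, and obtain nearly quadratic control time for uniform paths and for Gaussian drifts.

The proof linearizes along an auxiliary trajectory, in the spirit of Coron's return method \cite{Cor}. The new ingredient is a nonlinear Bessel inequality, which makes this linearization useful at macroscopic distances with only logarithmic losses. Its proof uses the dyadic decomposition of Rademacher and Menshov. We also use the Lie saturate technique \cite{Jur} and the matrix concentration method of Ahlswede and Winter \cite{AW}.

Section \ref{sec:pre} fixes the setting, and Section \ref{sec:test} states the linear test. Sections \ref{sec:so} and \ref{sec:su} give the results for $\SO(n)$ and $\SU(n)$, with examples. Section \ref{sec:conc} concludes, and the appendix contains the proofs.

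\section{Preliminaries}\label{sec:pre}

\subsection{Bilinear Control Systems on Compact Lie Groups}

Let $n\ge5$. Either $\G=\SO(n)$, $\F=\mathbb R$ and $\T=\{1\}$, or $\G=\SU(n)$, $\F=\mathbb C$ and $\T$ is the unit circle. The Lie algebra $\g$ is simple, of dimension $d\in[n^2/4,n^2]$. We write $\langle X,Y\rangle=\operatorname{Re}\tr X^*Y$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_1$ the trace norm. Put $x\wedge y=xy^*-yx^*$, $B_{ij}=e_i\wedge e_j$ and $E_{ij}=e_ie_j^*$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Consider the system
\begin{equation}\label{eq:gen}
\dot X=\Big(\mathsf B_0+\sum_{i=1}^m u_i(t)\mathsf B_i\Big)X,\qquad X(0)=I,
\end{equation}
with $\mathsf B_i\in\g$ and real piecewise constant controls of unrestricted size. Let $\cR_T$ and $\cR_{\le T}$ be the sets attainable at time $T$ and within time $T$. The \emph{control time} is
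\[
T^*=\inf\{T:\cR_{\le T}=\G\}.
\]

\begin{theorem}[\cite{JS,Jur}]\label{thm:JS}
The system \eqref{eq:gen} is controllable if and only if $\mathsf B_0,\dots,\mathsf B_m$ generate $\g$. In that case $T^*<\infty$, and $\cR_{\le\varepsilon}$ has an interior point for every $\varepsilon>0$.
\end{theorem}

The group $\T\G$ acts on the traceless symmetric operators $Q$ on $\g$ by $\rho(g)Q=\mathrm{Ad}_gQ\,\mathrm{Ad}_g^{-1}$. This representation is orthogonal for the Frobenius norm. It has no nonzero fixed vector, because $\g$ is simple. Its derivative, also written $\rho$, satisfies $\|\rho(X)\|\le4\|X\|$.

\begin{definition}
The mixing time $\Tm$ is the infimum of $\mathbb E\,t$ over all finitely supported random pairs $(t,g)$ with $g\in\cR_t$ and $\|\mathbb E\rho(g)\|<1/(2d)$.
\end{definition}

This is a version of the approximate $2$-design property \cite{DCEL}. The Haar average of $\rho$ is zero, so Carath\'eodory's theorem gives
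\begin{equation}\label{eq:mixle}
\Tm\le T^*.
\end{equation}

\subsection{Graphs and Ports}

Let $A$ be a skew-Hermitian drift matrix over $\F$. Following \cite{W1}, the \emph{drift graph} on $\{1,\dots,n\}$ joins $i\ne j$ when $A_{ij}\neq0$. Over $\SO(n)$, the \emph{controlled graph} joins $i$ and $j$ when $B_{ij}$ is a control matrix.

\begin{definition}\label{def:port}
The nodes $1,\dots,p$ form a port in each of the following cases.

{\rm(P1)} $\G=\SO(n)$, $p=2$, the only controlled edge is $\{1,2\}$, and node $1$ has no drift neighbor except possibly node $2$.

{\rm(P2)} $\G=\SO(n)$, $p=3$, and the controlled edges are $\{1,2\}$ and $\{2,3\}$.

{\rm(P3)} $\G=\SU(n)$, $p=1$, and the only control matrix is the traceless part of $\mathrm iE_{11}$.
\end{definition}

We call $\operatorname{span}(e_{p+1},\dots,e_n)$ the \emph{interior}, and put $N=n-p$. Let $A_0$ be the compression of $A$ to the interior, extended by zero on the port. Let $b$ be the interior component of $Ae_p$. For $b\ne0$ define
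\begin{equation}\label{eq:kappa}
\Sigma=\int_0^n e^{-tA_0}bb^*e^{tA_0}\,dt,\qquad \vk=\frac{1+\|\Sigma\|}{|b|^2}.
\end{equation}
If $\|A\|\le1$, then $\vk\ge1$. Roughly, $\vk$ is bounded when the port is well coupled and a signal sent from it returns only a bounded number of times before time $n$.

Choose an orthonormal basis $\varphi_1,\dots,\varphi_N$ of the interior over $\mathbb C$ with $A_0\varphi_j=\mathrm i\omega_j\varphi_j$, and write $b=\sum_j\beta_j\varphi_j$. If the $\omega_j$ are distinct and the $\beta_j$ are nonzero, define the \emph{modal times}
\begin{equation}\label{eq:tau}
\tau_j=\frac1{|\beta_j|}\Big(1+\sum_{l\ne j}\frac{|\beta_l|^2}{(\omega_j-\omega_l)^2}\Big)^{1/2}.
\end{equation}
The following standard estimate is proved in Appendix E.

\begin{lemma}\label{lem:sieve}
$\displaystyle\|\Sigma\|\le Cn\max_j\sum_{l:\,|\omega_l-\omega_j|\le1/n}|\beta_l|^2$.
\end{lemma}

\section{A Global Linear Test}\label{sec:test}

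Perturb a trajectory with endpoint $\Phi$ on $q$ successive intervals, using one parameter on each. The new endpoint has the form $\Phi\gamma_q(\theta_q)\cdots\gamma_1(\theta_1)$. If the derivatives $D_i=\gamma_i'(0)$ span $\g$, these endpoints fill a neighborhood of $\Phi$. If the $D_i$ form a well-conditioned frame, a few repetitions fill the whole group.

\begin{theorem}\label{thm:test}
Let $q\ge2$. Let $\gamma_1,\dots,\gamma_q:[-1,1]\to\G$ be continuous, and let $D_i\in\g$ satisfy
\begin{equation}\label{eq:curve}
\|D_i\|_1\le2,\qquad\|\gamma_i(\theta)-I-\theta D_i\|_1\le\theta^2.
\end{equation}
Suppose that, for some $\lambda>0$ and $\Lambda\ge1$,
\begin{equation}\label{eq:frame}
\lambda|Y|^2\le\sum_i\langle D_i,Y\rangle^2\le\Lambda|Y|^2\qquad(Y\in\g).
\end{equation}
Put $\cW=\{\gamma_q(\theta_q)\cdots\gamma_1(\theta_1):\theta\in[-1,1]^q\}$ and $h=(\Lambda/\lambda)\lceil\log_2q\rceil^2$. Then there is an integer $s\le Ch\log(nh)$ such that
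\[
\T(\Phi\cW)^s=\T\G\qquad\text{for every }\Phi\in\T\G.
\]
\end{theorem}

\section{Control Time over $\SO(n)$}\label{sec:so}

We consider the system of \cite{W1},
\begin{equation}\label{eq:so}
\dot X=\Big(A+\sum_{k=1}^m u_k(t)B_{i_kj_k}\Big)X,\qquad A\in\mathfrak{so}(n),\quad\|A\|\le1.
\end{equation}
The bound on $A$ fixes the unit of time.

\subsection{Main Results}

The first result is a counting bound in the spirit of \cite{LM}. It places no restriction on the amplitude or bandwidth of the controls.

\begin{proposition}\label{prop:low}
If the controlled edges of \eqref{eq:so} meet $p\ge1$ nodes, then
\[
T^*\ge\frac{cn^2}{p^2\log^2n}-C\log n.
\]
\end{proposition}

The next theorem determines $T^*$ up to logarithmic factors whenever $\vk$ is at most a fixed power of $\log n$.

\begin{theorem}\label{thm:add}
Suppose {\rm(P1)} or {\rm(P2)} holds for \eqref{eq:so}, $b\ne0$, and $n$ exceeds an absolute constant. Then
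\[
c\Big(\frac{n^2}{\log^2n}+\Tm\Big)\le T^*\le C\vk^3\log^4(n\vk)\,\big(n^2+\Tm\big).
\]
\end{theorem}

The mixing time can in turn be bounded using only the linear pair $(A_0,b)$.

\begin{theorem}\label{thm:modal}
Suppose {\rm(P1)} or {\rm(P2)} holds for \eqref{eq:so}, the $\omega_j$ are distinct, and the $\beta_j$ are nonzero. Then
\[
\Tm\le C\log^2n\sum_j\tau_j.
\]
Under {\rm(P1)} we also have $T^*\ge\max_j\tau_j/\sqrt2$.
\end{theorem}

These estimates show that the exponent $2$ in Proposition \ref{prop:low} is attained both by the sparsest connected drifts and by typical dense ones.

\begin{theorem}\label{thm:quad}
$(i)$ If $A=\frac12\sum_{i<n}B_{i,i+1}$ and the only controlled edge is $\{1,2\}$, then
\[
cn^2\le T^*\le Cn^2\log^7n.
\]
$(ii)$ Let the entries $A_{ij}$, $i<j$, be independent centered Gaussians of variance $1/(9n)$, and let the controlled edges be $\{1,2\}$ and $\{2,3\}$. With probability tending to one as $n\to\infty$,
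\[
cn^2/\log^2n\le T^*\le Cn^2\log^{15}n.
\]
\end{theorem}

\subsection{Examples}

\noindent{\bf Example 1.} We prove Theorem \ref{thm:quad}$(i)$. The interior is a path with $N$ nodes. With $\alpha_j=\pi j/(N+1)$,
\[
\omega_j=\cos\alpha_j,\qquad|\beta_j|^2=\frac{\sin^2\alpha_j}{2(N+1)},\qquad|b|=\frac12.
\]
By concavity of the sine on $[0,\pi]$,
\[
|\omega_j-\omega_l|=2\sin\frac{\alpha_j+\alpha_l}2\,\Big|\sin\frac{\alpha_j-\alpha_l}2\Big|\ge\frac{|j-l|}{N+1}\sin\alpha_l.
\]
Hence $\sum_{l\ne j}|\beta_l|^2/(\omega_j-\omega_l)^2\le Cn$. The sum in Lemma \ref{lem:sieve} is therefore at most $|\beta_j|^2+Cn/n^2\le C/n$, so $\vk\le C$. Also $\tau_j\le Cn/\sin\alpha_j$, so $\sum_j\tau_j\le Cn^2\log n$. Finally $|\beta_2|\ge|\beta_1|$, which gives $\tau_1\ge1/|\omega_1-\omega_2|\ge cn^2$. Theorems \ref{thm:add} and \ref{thm:modal} now give both bounds. (The proof of the upper bound in Theorem \ref{thm:add} is valid for all $n\ge5$.)

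\medskip\noindent{\bf Example 2.} In Example 1, change the weight of the last edge to $\varepsilon\in(0,\frac12)$. The last coordinate of $X(t)e_1$ then moves with speed at most $\varepsilon$, so $T^*\ge1/\varepsilon$. Both graphs are unchanged. Any upper bound on $T^*$ must therefore involve the weights.

\section{Control Time over $\SU(n)$}\label{sec:su}

Write $M^\circ=M-\frac1n(\tr M)I$. We consider a network with one controlled node,
\begin{equation}\label{eq:su}
\dot X=\big(A+u(t)\,\mathrm iE_{11}\big)^\circ X,\qquad A^*=-A,\quad\|A\|\le1.
\end{equation}
Omitting the superscript multiplies each solution by a scalar in $\T$.

\subsection{Main Results}

\begin{theorem}\label{thm:su}
For the system \eqref{eq:su}, Proposition \ref{prop:low} holds with $p=1$. Theorems \ref{thm:add} and \ref{thm:modal} hold with {\rm(P3)} in place of {\rm(P1)}.
\end{theorem}

\begin{theorem}\label{thm:chain}
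The following statements hold for the system \eqref{eq:su}.

$(i)$ The hopping chain $A=-\frac{\mathrm i}2\sum_{j<n}(E_{j,j+1}+E_{j+1,j})$ has
\[
cn^2\le T^*\le Cn^2\log^7n.
\]

$(ii)$ Let $\mathrm iA$ be drawn from the Gaussian unitary ensemble with $\mathbb E|A_{jl}|^2=1/(9n)$. Then $cn^2/\log^2n\le T^*\le Cn^2\log^{15}n$ with probability tending to one.

$(iii)$ Every connected graph on $\{1,\dots,n\}$ is the drift graph of some $A$ with $\|A\|\le1$, diagonal entries allowed, whose control time equals that of the chain in $(i)$.
\end{theorem}

The lower bound in $(i)$ is due to \cite{BBZ}.

\subsection{Examples}

\noindent{\bf Example 3.} The chain in Theorem \ref{thm:chain}$(i)$ is the one studied in \cite{BBZ,WB}, up to a factor of two in time. Every gate in $\SU(n)$ can be implemented on it exactly in time $O(n^2\log^7n)$. Up to a global phase, this includes the exchange of the two end sites considered in \cite{WB}.

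\medskip\noindent{\bf Example 4.} Fix any graph and any controlled node, and minimize $T^*$ over the drifts of norm at most one with that graph. If the graph is disconnected, the infimum is infinite. If it is connected and $n$ is large, the infimum lies between $cn^2/\log^2n$ and $Cn^2\log^7n$. When the weights can be designed, connectivity alone determines the best control time up to logarithmic factors.

\section{Conclusions}\label{sec:conc}

For a network with bounded $\vk$ that is steered through a port, the control time is $n^2+\Tm$ up to logarithmic factors. For uniform paths and Gaussian drifts it is nearly quadratic, and no drift of norm at most one does essentially better. We have not optimized the powers of $\log n$, and we do not know whether the chain satisfies $T^*=O(n^2)$. Our upper bounds do not cover bounded controls, or a single controlled edge that is not pendant.

\section*{Appendix}

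Appendices A to E treat both groups together. In particular, Appendices B to D also prove Theorem \ref{thm:su}.

\subsection*{A. Proof of Theorem \ref{thm:test}}

Put $L=\lceil\log_2q\rceil$, $K=3\Lambda L^2$ and $W(\theta)=\gamma_q(\theta_q)\cdots\gamma_1(\theta_1)$. We begin with the nonlinear Bessel inequality.

\begin{lemma}\label{lem:bessel}
For every $\theta\in[-1,1]^q$,
\[
\Big\|W(\theta)-I-\sum_i\theta_iD_i\Big\|_1\le K|\theta|^2,\qquad|W(\theta)-I|^2\le2K|\theta|^2.
\]
\end{lemma}

\begin{proof}
Fix $\theta$. For an interval $J$ of indices, let $W_J$ be the ordered product over $J$, and put $S_J=\sum_{i\in J}\theta_iD_i$. By \eqref{eq:frame}, $|S_J|^2\le\Lambda|\theta_J|^2$. Let $k\ge0$ be the least number such that
\[
\|W_J-I-S_J\|_1\le k|\theta_J|^2\quad\text{for all intervals }J.
\]
It is finite, since $\theta_J=0$ implies $W_J=I$. As $W_J$ is unitary and $\operatorname{Re}\tr S_J=0$,
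\begin{equation}\label{eq:trace}
|W_J-I|^2=-2\operatorname{Re}\tr(W_J-I-S_J)\le2k|\theta_J|^2.
\end{equation}

Fix $J$ and number its indices from $0$. Telescoping gives $W_J-I=\sum_i(\gamma_i(\theta_i)-I)W_{[0,i)}$. By \eqref{eq:curve},
\begin{equation}\label{eq:tel}
W_J-I-S_J=\sum_{i\in J}\theta_iD_i\big(W_{[0,i)}-I\big)+R,\qquad\|R\|_1\le|\theta_J|^2.
\end{equation}
Consider the pairs $(P,P')$ formed by the left and right halves of a dyadic subinterval of $[0,2^L)$. The interval $[0,i)$ is the disjoint union of those $P$ for which $i\in P'$. A second telescoping shows that the sum in \eqref{eq:tel} equals
\[
\sum_{(P,P'):\,P'\cap J\ne\emptyset}S_{P'\cap J}\,(W_P-I)\,W_{[0,\min P)}.
\]
Use $\|XY\|_1\le|X||Y|$ and \eqref{eq:trace}. Each term has trace norm at most
\[
\sqrt{2k\Lambda}\,|\theta_{P'\cap J}||\theta_P|\le\sqrt{k\Lambda/2}\,\big(|\theta_{P'\cap J}|^2+|\theta_P|^2\big).
\]
There are $L$ dyadic scales, and the pairs at one scale are disjoint. Since $J$ was arbitrary,
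\[
k\le1+L\sqrt{k\Lambda/2}\le1+\tfrac12k+\tfrac14\Lambda L^2.
\]
Thus $k\le K$, which proves both estimates.
\end{proof}

\noindent{\it Step 1. Logarithms.} Write $W(\theta)=e^Z$, with $Z$ skew-Hermitian over $\F$ and $\|Z\|\le\pi$. For $|x|\le\pi$ we have $|x|\le\frac\pi2|e^{\mathrm ix}-1|$ and $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$. Lemma \ref{lem:bessel} therefore gives
\begin{equation}\label{eq:log}
|Z|^2\le5K|\theta|^2,\qquad\Big\|Z-\sum_i\theta_iD_i\Big\|_1\le\tfrac72K|\theta|^2.
\end{equation}
For $U\in\T\G$, let $\delta(U)$ be the least value of $|Y|$ over skew-Hermitian $Y$ over $\F$ with $e^Y\in\T U$. This is the bi-invariant Riemannian distance from $U$ to $\T I$. A minimizer satisfies $\|Y\|\le\pi$. It also lies in $\g$, since in the complex case removing a nonzero trace would decrease $|Y|$. The exponential map is $1$-Lipschitz, so $\delta(e^Ye^{-Z})\le|Y-Z|$.

\medskip\noindent{\it Step 2. Contraction.} Given $U$, let $Y$ be a minimizer. Put
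\[
E=\sum_i\langle D_i,Y\rangle^2,\qquad\eta=\frac1{27K},\qquad\theta_i=\eta\langle D_i,Y\rangle.
\]
Then $|\theta_i|\le2\pi\eta\le1$ and $|\theta|^2=\eta^2E$. By \eqref{eq:log} and $\|Y\|\le\pi$, we have $\langle Y,Z\rangle\ge\eta E-\frac72\pi K\eta^2E$. Since $7\pi+5<27$,
\begin{equation}\label{eq:contr}
\delta\big(UW(\theta)^{-1}\big)^2\le|Y|^2-2\eta E+27K\eta^2E\le\Big(1-\frac\lambda{27K}\Big)\delta(U)^2.
\end{equation}

\noindent{\it Step 3. Exact steering near the identity.} Put $r=\lambda/(14K)\le1/42$. For $X\in\g$ with $|X|\le2r$, let $\theta(X)$ be the least-norm solution of $\sum_i\theta_iD_i=X$. It is linear in $X$, and $|\theta(X)|^2\le4r^2/\lambda\le1$. By \eqref{eq:log}, the corresponding logarithm satisfies $|Z(X)|<1$ and $\|Z(X)-X\|_1\le r$. Hence $Z(X)$ is continuous in $X$. Its trace lies in $2\pi\mathrm i\mathbb Z$ and has modulus at most $r$, so $Z(X)\in\g$.

For $Y\in\g$ with $|Y|\le r$, the map $X\mapsto Y+X-Z(X)$ sends the ball of radius $2r$ into itself. Brouwer's theorem gives $X$ with $Z(X)=Y$. Thus $\delta(U)\le r$ implies $U\in\T\cW$.

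\medskip\noindent{\it Step 4. Iteration.} Put $\cW_j=\Phi^{1-j}\cW\Phi^{j-1}$, so that $(\Phi\cW)^s=\Phi^s\cW_s\cdots\cW_1$. The hypotheses are invariant under conjugation, so Steps 2 and 3 apply to each $\cW_j$. Every $U$ has $\delta(U)^2\le\pi^2n$. Take
\[
s=1+\Big\lceil\frac{27K}\lambda\log\frac{\pi^2n}{r^2}\Big\rceil\le Ch\log(nh).
\]
Apply \eqref{eq:contr} with $\cW_1,\dots,\cW_{s-1}$ in turn, and then Step 3 with $\cW_s$. This gives $U\in\T\cW_s\cdots\cW_1$ for every $U\in\T\G$. \qed

\subsection*{B. Proof of Proposition \ref{prop:low}}

In this proof the port is the set of the $p$ nodes met by the controls, and $A_0$ is the compression of $A$ to the other nodes. Let $A_1$ be the interior-by-port block of $A$. In \eqref{eq:su} we omit the trace correction and keep track of one scalar factor. We may assume that $n$ is large and $T^*<n^2$. Fix $T\in(T^*,n^2]$ and put $\ell=\lceil\log n\rceil$.

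The propagator over an interval of length $t\le\ell$ is $e^{tA_0}W(t)$, where $\dot W=M(t)W$. The skew-Hermitian matrix $M(t)$ has zero interior block, and its interior-by-port block is $e^{-tA_0}A_1$. The controls enter only its port block. Replace $e^{-tA_0}$ by its Taylor polynomial of degree $8\ell-1$, and do the same in the adjoint block. This changes $M(t)$ in operator norm by at most
\[
\ell^{8\ell}/(8\ell)!\le(e/8)^{8\ell}\le n^{-8}.
\]
The new matrix is skew-Hermitian and supported on the fixed subspace $\mathcal E$ spanned by the port and the ranges of $A_0^jA_1$, $j<8\ell$. We have $\dim\mathcal E\le9p\ell$. By Duhamel's formula, $W(t)$ is within $\ell n^{-8}$ of a unitary map of $\mathcal E$, extended by the identity. These maps have an $n^{-8}$-net with at most $(3n^8)^{2(9p\ell)^2}$ elements.

Split a trajectory of duration at most $T$ into intervals of length $\ell$ and one shorter interval. Replace each factor $W$ by a point of the net, and round the last length and the scalar factor to accuracy $n^{-8}$. The total error is less than $1/32$. Hence $\G=\cR_{\le T}$ is covered by at most
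\[
\exp\big(Cp^2\ell^3(T/\ell+1)\big)
\]
open balls of radius $1/32$ in operator norm.

By comparison of volumes, the ball $\|X\|\le1/4$ in $\g$ contains $2^d$ points at mutual distance at least $1/8$. On this ball the power series gives $\|e^X-e^Y\|\ge\|X-Y\|/2$. So at least $2^d$ balls are needed, and $Cp^2\ell^3(T/\ell+1)\ge n^2$. Letting $T\downarrow T^*$ completes the proof. \qed

\subsection*{C. Proof of Theorem \ref{thm:add}}

The lower bound follows from Proposition \ref{prop:low} and \eqref{eq:mixle}. For the upper bound we use the closed sets
\[
\cS_T=\bigcap_{\varepsilon>0}\overline{\T\cR_{\le T+\varepsilon}},
\]
which satisfy $\cS_s\cS_t\subset\cS_{s+t}$. Let $\mathbf H$ be the group $\SO(p)$ in the real case and $\mathrm U(1)$ in the complex case, acting on the port and fixing the interior.

\begin{lemma}\label{lem:relax}
$(i)$ If $\cS_T=\T\G$, then $T^*\le T$.

$(ii)$ We have $\mathbf H\subset\cS_0$. If $e$ is a unit port vector and $v:[0,T]\to\F$ is piecewise continuous with $|v|\le1$, then the propagator of $A_0+(v(t)b)\wedge e$ over $[0,T]$ lies in $\cS_T$.
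\end{lemma}

\begin{proof}
For a control matrix $\mathsf B_i$, we have $\exp(\varepsilon\mathsf B_0+\theta\mathsf B_i)\to\exp(\theta\mathsf B_i)$ as $\varepsilon\to0$. Hence $\mathbf H\subset\cS_0$. In the complex case, taking $\theta\in2\pi\mathbb Z$ shows that the center of $\SU(n)$ lies in $\overline{\cR_{\le\varepsilon}}$.

$(i)$ By the last remark, $\cR_{\le T+\varepsilon}$ is dense in $\G$ for every $\varepsilon>0$. The Lie algebra of the system is then invariant under $\mathrm{Ad}\,\G$, so it equals $\g$. By Theorem \ref{thm:JS}, $\cR_{\le\varepsilon}$ contains a nonempty open set. The product of such a set and a dense set is $\G$.

$(ii)$ Let $\mathcal C$ be the set of $X$ with $e^{tX}\in\cS_t$ for all $t\ge0$. It contains $A$ and is invariant under conjugation by $\mathbf H$. By the Lie product formula it is convex, and invariant under adding elements of the Lie algebra of $\mathbf H$. So we may remove the port block of $A$. Under (P1) and (P3) this leaves $A_0+b\wedge e_p$. Under (P2) we obtain the same matrix by also averaging with the conjugate by $\operatorname{diag}(-1,-1,1)\in\mathbf H$. The group $\mathbf H$ is transitive on unit port vectors. Conjugation and convexity thus give $A_0+(vb)\wedge e\in\mathcal C$ for constant $|v|\le1$. The general case follows by approximation with step functions.
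\end{proof}

The next lemma turns a trajectory of the linear pair $(A_0,b)$ into one of the bilinear system.

\begin{lemma}\label{lem:load}
Let $w:[0,T]\to\F$ be piecewise continuous, and put
\begin{equation}\label{eq:z}
z(t)=-\int_t^Te^{(t-s)A_0}b\,w(s)\,ds.
\end{equation}
Suppose $|w|\le1/2$ and $|z|\le1/2$ on $[0,T]$. For each unit port vector $e$ there is $g\in\cS_T$ that fixes the port vectors orthogonal to $e$ and satisfies
\[
g^{-1}e=\sqrt{1-|z(0)|^2}\,e+z(0).
\]
\end{lemma}

\begin{proof}
We have $\dot z=A_0z+bw$ and $z(T)=0$. Solve $\dot\xi=-\bar w\,b^*z/\bar\xi$ with $\xi(0)=\sqrt{1-|z(0)|^2}$. Differentiation shows that $|\xi|^2+|z|^2=1$. So $\xi$ exists on $[0,T]$ and $|\xi|\ge\sqrt3/2$. Put $v=w/\xi$. Then $|v|\le1$, and $x=z+\xi e$ solves $\dot x=(A_0+(vb)\wedge e)x$ and ends at $\xi(T)e$. In the real case $\xi(T)=1$. In the complex case an element of $\mathbf H$ removes this phase. Now apply Lemma \ref{lem:relax}.
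\end{proof}

We may assume $\Tm<\infty$. In the following steps $e=e_1$.

\medskip\noindent{\it Step 1. Perturbations.} On a unit interval, replace $A_0$ by $A_0+\theta\,b\wedge e$ with $\theta\in[-1,1]$. The propagator becomes $e^{A_0}\gamma(\theta)$ with $\gamma(\theta)\in\G$. For integers $0\le t<n$ put
\[
b_t=\int_t^{t+1}e^{-sA_0}b\,ds.
\]
Since $\|b\wedge e\|\le1$ and $\|b\wedge e\|_1\le2$, Duhamel's formula shows that $\gamma$ satisfies \eqref{eq:curve} with $D=b_0\wedge e$.

Now take a reference trajectory with endpoint $\Phi$, on which $q$ unit intervals with generator $A_0$ are marked. Let $\Psi_i$ be its value at the start of the $i$-th marked interval. Perturbing these intervals gives the endpoints $\Phi\gamma_q(\theta_q)\cdots\gamma_1(\theta_1)$, where $\gamma_i=\Psi_i^{-1}\gamma\Psi_i$. The duration is unchanged. We must choose the reference so that the directions $D_i=\Psi_i^{-1}(b_0\wedge e)\Psi_i$ form a well-conditioned frame.

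\medskip\noindent{\it Step 2. A large subspace can be loaded quickly.} Let $\Sigma'=\sum_tb_tb_t^*$. By the Cauchy--Schwarz inequality, $\Sigma'\preceq\Sigma$. Since $\|A_0\|\le1$,
\[
|b_t|^2\ge4\sin^2(1/2)\,|b|^2\ge0.9|b|^2.
\]
Let $\mathcal F$ be the span over $\F$ of the eigenvectors of $\Sigma'$ with eigenvalue at least $|b|^2/2$, and let $m=\dim\mathcal F$. From $0.9n|b|^2\le\tr\Sigma'\le m\|\Sigma\|+n|b|^2/2$ we get $m\ge0.4n/\vk$.

Every unit $f\in\mathcal F$ can be written as $\sum_tc_tb_t$ with $\sum_t|c_t|^2\le2/|b|^2$. Put $a=(8\vk)^{-1/2}$, and let $w=-ac_t$ on $[t,t+1)$. In \eqref{eq:z} with $T=n$ we have $z(0)=af$, and
\[
|w|\le a\sqrt2/|b|\le\tfrac12,\qquad|z|\le\|\Sigma\|^{1/2}\|w\|_{L^2}\le\tfrac12.
\]
Lemma \ref{lem:load} gives $g_f\in\cS_n$ with $g_f^{-1}e=\sqrt{1-a^2}\,e+af$.

\medskip\noindent{\it Step 3. A block of duration at most $2n^2$.} The block has $m$ rounds and starts at $\Phi_1=I$. Let $\Phi_r$ be the reference at the start of round $r$, and put $x_r=\Phi_r^{-1}e$. In round $r$, first apply $A_0$ on $n$ marked unit intervals. Then apply $g_f$, where the unit vector $f\in\mathcal F$ is chosen so that $f'=\Phi_r^{-1}e^{-nA_0}f$ is orthogonal to $x_1,\dots,x_{r-1}$. This is possible because $r-1<m$.

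The vector $f'$ is also orthogonal to $x_r$, and $x_{r+1}=\sqrt{1-a^2}\,x_r+af'$. Hence $x_r^*x_{r'}=(1-a^2)^{|r-r'|/2}$. Bounding the row sums of this Gram matrix gives
\[
\Big\|\sum_{r\le m}x_rx_r^*\Big\|\le4/a^2=32\vk.
\]
The directions of the block are $D_{r,t}=(\Phi_r^{-1}b_t)\wedge x_r$. Define the operator $\Gamma$ on $\g$ by $\langle Y,\Gamma Y\rangle=\sum_{r,t}\langle D_{r,t},Y\rangle^2$. Since $\langle y\wedge x,Y\rangle=2\operatorname{Re}y^*Yx$,
\[
\langle Y,\Gamma Y\rangle\le4\|\Sigma\|\sum_r|Yx_r|^2\le R|Y|^2,\qquad R=128\vk(1+\|\Sigma\|).
\]
Moreover $\tr\Gamma=2m\sum_t|b_t|^2\ge0.72n^2|b|^2/\vk$. Consequently
\[
\mu:=\frac{\tr\Gamma}{dR}\ge\frac c{\vk^3}.
\]

\noindent{\it Step 4. Randomizing the blocks.} Choose a random pair $(t,g)$ as in the definition of $\Tm$, with $\mathbb E\,t\le\Tm+1$. Concatenate $M=\lceil8\log(8d)/\mu\rceil$ copies of the block, each preceded by an independent copy of $g$. Let $R\,\Gamma_j$ be the operator formed from the directions of the $j$-th block. It is conjugate to $\Gamma$, so $0\preceq\Gamma_j\preceq I$.

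The traceless part of $\Gamma$ has Frobenius norm at most $\tr\Gamma$, and $\|\mathbb E\rho(g^{-1})\|=\|\mathbb E\rho(g)\|<1/(2d)$. Conditionally on the earlier blocks, the mean of $\Gamma_j$ therefore lies between $\frac12\mu I$ and $\frac32\mu I$. We also have $e^{\Gamma_j}\preceq I+2\Gamma_j$ and $e^{-\Gamma_j}\preceq I-\frac12\Gamma_j$. As in \cite{AW}, apply the Golden--Thompson inequality $\tr e^{X+Y}\le\tr e^Xe^Y$ repeatedly. For $S=\sum_j\Gamma_j$ this gives
\[
\mathbb E\tr e^{S}\le d\,e^{3\mu M},\qquad\mathbb E\tr e^{-S}\le d\,e^{-\mu M/4}.
\]
By Markov's inequality, $\frac18\mu MI\preceq S\preceq4\mu MI$ with probability at least $3/4$. With probability at least $1/2$, the total duration is at most
\[
T_0=2M(2n^2+\Tm+1).
\]
Fix an outcome with both properties.

\medskip\noindent{\it Step 5. Conclusion.} For this reference, \eqref{eq:frame} holds with $\Lambda=4\mu MR\ge1$ and $\Lambda/\lambda=32$. We have $M\le C\vk^3\log n$ and $q\le Mn^2$, and $\Phi\cW\subset\cS_{T_0}$. Theorem \ref{thm:test} gives $\cS_{sT_0}=\T\G$ for some $s\le C\log^3(n\vk)$. By Lemma \ref{lem:relax}, $T^*\le sT_0$, which is the required bound. \qed

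\subsection*{D. Proof of Theorem \ref{thm:modal}}

\subsubsection*{D.1 Proof of the Upper Bound}

\noindent{\it Step 1. One pulse for each mode.} Put $\Delta_j=\min_{l\ne j}|\omega_j-\omega_l|$ and $\ell_j=4(\tau_j+1/\Delta_j)$. By \eqref{eq:tau}, $1/|\omega_j-\omega_l|\le\max(\tau_j,\tau_l)$. Applying this to consecutive frequencies gives $\sum_j\ell_j\le16\sum_j\tau_j$.

Let $r=\lceil\log_2n\rceil$. Let $\chi_j$ be the $r$-fold convolution of the uniform probability density on $[0,\ell_j]$. It is supported in $[0,r\ell_j]$, is bounded by $1/\ell_j$, and has total variation at most $2/\ell_j$. For $|\omega|\ge\Delta_j$ and all $t$, it follows that
\[
\Big|\int_t^\infty\chi_j(s)e^{\mathrm i\omega s}ds\Big|\le\frac3{\ell_j|\omega|},\qquad
\Big|\int_0^\infty\chi_j(s)e^{\mathrm i\omega s}ds\Big|\le\Big(\frac2{\ell_j|\omega|}\Big)^r\le\frac{2^{2-r}}{\ell_j|\omega|}.
\]
Take $w_j(s)=-\chi_j(s)e^{\mathrm i\omega_js}/(4\beta_j)$ on $[0,r\ell_j]$, and define $z_j$ by \eqref{eq:z}. Expanding in the basis $\varphi_l$ and using $\tau_j/\ell_j\le1/4$, we obtain
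\[
|w_j|\le\tfrac1{16},\qquad|z_j(t)|\le\tfrac14\sqrt{1+\tfrac9{16}}<\tfrac12,\qquad|4z_j(0)-\varphi_j|\le2^{-r}.
\]
The matrix with columns $4z_j(0)-\varphi_j$ has norm at most $\sqrt n\,2^{-r}\le1/2$. Hence $\sum_j|z_j(0)^*y|^2\ge|y|^2/64$ for every interior vector $y$.

In the real case use the pulses $\operatorname{Re}w_j$ and $\operatorname{Im}w_j$. In the complex case use $w_j$ and $\mathrm iw_j$. All of them satisfy the hypotheses of Lemma \ref{lem:load}. Their initial states form a list $\mathcal Z$ of $2N$ vectors with
\begin{equation}\label{eq:Z}
\sum_{z\in\mathcal Z}(\operatorname{Re}z^*y)^2\ge|y|^2/64
\end{equation}
for every interior vector $y$ over $\F$.

\medskip\noindent{\it Step 2. A spectral gap.} Fix a traceless symmetric $Q$, and put $\nu(X)=|\rho(X)Q|$. Let $\mathcal Y$ consist of $e_2,\dots,e_n$, together with $\mathrm ie_2,\dots,\mathrm ie_n$ in the complex case. Put $X_y=y\wedge e_1$. We claim that
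\begin{equation}\label{eq:star}
\sum_{y\in\mathcal Y}\nu(X_y)^2\ge c|Q|^2.
\end{equation}
Up to sign, the $X_y$ and their pairwise brackets include all $e_j\wedge e_l$ with $j\ne l$. In the complex case they also include all $(\mathrm ie_j)\wedge e_l$ with $j\ne l$, and all $2\mathrm i(E_{jj}-E_{11})$. So they form a frame of $\g$ with lower bound at least $1$.

The sum of $\nu^2$ over an orthonormal basis of $\g$ is the Casimir form evaluated at $Q$. The least Casimir eigenvalue of a nontrivial irreducible representation is $(n-1)/2$ for $\SO(n)$ and $n-1/n$ for $\SU(n)$. Since $\rho$ has no fixed vector, this sum is at least $n|Q|^2/4$. Finally, $\nu([X_y,X_{y'}])\le4\nu(X_y)+4\nu(X_{y'})$ and $|\mathcal Y|\le2n$. Therefore
\[
\tfrac n4|Q|^2\le(1+128n)\sum_{y}\nu(X_y)^2,
\]
which proves \eqref{eq:star}.

\medskip\noindent{\it Step 3. A random walk.} We define a list of \emph{moves} $(g,F)$. In the real case put $e=e_2$ and $F=e_1\wedge e_2$. In the complex case put $e=e_1$ and $F=\mathrm iE_{11}$. For $z\in\mathcal Z$, Lemma \ref{lem:load} gives $g_\pm$ with $g_\pm^{-1}e=\xi e\pm z$, where $\xi=\sqrt{1-|z|^2}\ge\sqrt3/2$. Include the two moves $(g_\pm,F)$. They satisfy
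\[
g_+^{-1}Fg_+-g_-^{-1}Fg_-=
\begin{cases}-2\,z\wedge e_1,&\F=\mathbb R,\\ 2\xi\,(\mathrm iz)\wedge e_1,&\F=\mathbb C.\end{cases}
\]
In the real case also include the moves $(I,e_1\wedge e_j)$, $2\le j\le p$, of duration zero. The number of moves is between $n$ and $4n$. By the last display, \eqref{eq:Z} and \eqref{eq:star},
\begin{equation}\label{eq:moves}
\sum_{(g,F)}\nu(g^{-1}Fg)^2\ge c|Q|^2.
\end{equation}

One step of the walk applies $e^{\theta F}g$, where the move is uniform and $\theta$ is independent and uniform in $\{2\pi j/5:0\le j\le4\}$. The eigenvalues of $\rho(F)$ lie in $\mathrm i\{-4,\dots,4\}$. So the average over $\theta$ is the orthogonal projection $\Pi_F$ onto $\ker\rho(F)$, and
\[
|\Pi_F\rho(g)Q|^2\le|Q|^2-\tfrac1{16}\nu(g^{-1}Fg)^2.
\]
By \eqref{eq:moves} and convexity, the mean of $\rho$ over one step has norm at most $1-c/n$. After $Cn\log n$ independent steps the norm is at most $1/(4d)$.

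The mean duration of one step is at most $(Cr/n)\sum_j\ell_j$. The walk thus has mean duration at most $C\log^2n\sum_j\tau_j$. Its finitely many outcomes lie in the sets $\cS_t$, and scalars act trivially under $\rho$. Approximating the outcomes by attainable elements proves the bound on $\Tm$. \qed

\subsubsection*{D.2 Proof of the Lower Bound}

As in \cite{BBZ}, we use a mode that is almost decoupled from the port. Assume (P1) or (P3). Minimize
\[
|(A_0-\mathrm i\omega_j)y|^2+|b^*y|^2
\]
over complex interior vectors $y$ with $\varphi_j^*y=1$. In the basis $\varphi_l$ this is a least-squares problem with minimum $\tau_j^{-2}$. Let $y$ be a minimizer, so that $|y|\ge1$.

Omit the trace correction in \eqref{eq:su}. The interior part $z$ of $X(t)e_1$ satisfies $\dot z=A_0z+b\xi$, where $\xi$ is the $p$-th coordinate and $|z|^2+|\xi|^2\le1$. By the Cauchy--Schwarz inequality,
\[
\Big|\frac d{dt}\big(e^{-\mathrm i\omega_jt}y^*z\big)\Big|\le\frac1{\tau_j}.
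\]
Initially $y^*z=0$. Some unit interior vector $x$ over $\F$ has $|y^*x|\ge1/\sqrt2$. A target that maps $e_1$ to $x$ therefore needs time at least $\tau_j/\sqrt2$. \qed

\subsection*{E. Proofs of Lemma \ref{lem:sieve}, Theorem \ref{thm:quad}$(ii)$ and Theorem \ref{thm:chain}$(ii)$}

\begin{proof}[Proof of Lemma \ref{lem:sieve}]
The function $\psi(t)=2\big(\sin(t/2n)/(t/2n)\big)^2$ is at least $1$ on $[0,n]$. Its Fourier transform is supported in $[-1/n,1/n]$ and is bounded by $Cn$. For $y=\sum_jy_j\varphi_j$ it follows that
\[
y^*\Sigma y\le Cn\sum_{|\omega_j-\omega_l|\le1/n}|\beta_jy_j\beta_ly_l|\le Cn\sum_j|y_j|^2\sum_{l:\,|\omega_l-\omega_j|\le1/n}|\beta_l|^2.\qedhere
\]
\end{proof}

We use the following facts on the Gaussian unitary and antisymmetric ensembles \cite{Meh}. With our normalization, $\|A\|\to2/3$ in probability. The frequencies of $A_0$ (the positive ones, in the real case) form a determinantal process. After a dilation by a factor of order $\sqrt n$, its kernel is $\sum_{j<N}h_j(x)h_j(y)$, where the $h_j$ are the Hermite functions. In the real case the sum is restricted to one parity of $j$ and doubled. Mehler's formula gives $\sum_{j<N}h_j(x)^2\le C\sqrt N$. So the one-point density of the frequencies is at most $Cn$. By Hadamard's inequality, each correlation function is at most the product of the one-point densities.

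Two estimates follow. First, an interval of length $1/n$ contains at least $k$ points of the process with probability at most $C^k/k!$. Second,
\begin{equation}\label{eq:pairs}
\mathbb E\,\#\{(j,l):j\ne l,\ |\omega_j-\omega_l|\le\varepsilon\}\le Cn^2\varepsilon.
\end{equation}
In the real case, \eqref{eq:pairs} holds because each such pair gives either two positive frequencies within distance $\varepsilon$, or one in $(0,\varepsilon]$.

The vector $b$ is independent of $A_0$. Given $A_0$, each $\beta_j$ is a centered real or complex Gaussian with $\mathbb E|\beta_j|^2=1/(9n)$. In particular $\mathbb P(|\beta_j|\le\varepsilon\mid A_0)\le C\sqrt n\,\varepsilon$. Union bounds now show that the following hold with probability tending to one:
\[
\|A\|\le1,\qquad|b|^2\ge\tfrac1{10},\qquad n^{-3}\le|\beta_j|\le C\sqrt{\tfrac{\log n}n},\qquad|\omega_j-\omega_l|\ge n^{-3}\quad(j\ne l),
\]
and every interval of length $2/n$ contains at most $C\log n$ frequencies. On this event Lemma \ref{lem:sieve} gives $\vk\le C\log^2n$, and
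\[
\sum_j\tau_j\le\sum_j\min\big(|\beta_j|^{-1},n^3\big)\Big(1+C\sqrt{\tfrac{\log n}n}\sum_{l\ne j}\min\big(|\omega_j-\omega_l|^{-1},n^3\big)\Big).
\]
Given $A_0$, the first minimum has mean at most $C\sqrt n\log n$. By \eqref{eq:pairs}, the sum of the second minimum over all $j\ne l$ has mean at most $Cn^2\log n$. The right-hand side thus has mean at most $Cn^2\log^{5/2}n$. Hence $\sum_j\tau_j\le n^2\log^3n$ with probability tending to one.

Theorems \ref{thm:add}, \ref{thm:modal} and \ref{thm:su} give the lower bound, and the upper bound with exponent $6+4+2+3=15$. \qed

\subsection*{F. Proof of Theorem \ref{thm:chain}$(i)$ and $(iii)$}

The chain has the data $\omega_j$ and $|\beta_j|$ of Example 1, with $N=n-1$. That computation and Theorem \ref{thm:su} prove $(i)$.

For $(iii)$ we use a theorem proved by Duarte \cite{Dua} for trees, and by Hassani Monfared and Shader \cite{HS} for connected graphs. Given a connected graph on $n$ nodes, one of its nodes, and two strictly interlacing real sequences of lengths $n$ and $n-1$, there is a real symmetric matrix with that graph whose spectrum is the first sequence, and whose spectrum after deleting that node is the second.

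Let $-\mathrm iH_0$ be the drift of the chain. Apply the theorem at node $1$, to the spectra of $H_0$ and of $H_0$ with node $1$ deleted. We obtain a matrix $H$ with the prescribed graph and $\|H\|=\|H_0\|\le1$. By Cramer's rule, $H$ and $H_0$ have the same spectral measure at $e_1$, and this measure has $n$ atoms. Hence $H=OH_0O^{\mathsf T}$ for an orthogonal $O$ with $Oe_1=e_1$. Conjugation by $O$ preserves $E_{11}$ and $\SU(n)$, so the drifts $-\mathrm iH$ and $-\mathrm iH_0$ have the same control time. \qed

\end{document}
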